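# A Short Proof of the Central Limit Theorem for Annealed Flow Transport Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed Flow Transport (AFT) is a Sequential Monte Carlo (SMC) sampler whose normalizing flows are learned from the particles they move. Arbel, Matthews and Doucet proved a Central Limit Theorem (CLT) for it by developing an empirical process theory for the particle system. We give a short, self-contained proof for the same unbounded test functions, moment assumptions and optimizers. The error is exactly a finite sum of local sampling errors, and one elementary inequality for independent variables lets us replace the learned flows in this sum by their limits. No entropy estimate or chaining is needed, and adaptive resampling is treated directly. We also show that two degenerate cases, which the original proof tacitly excludes, have to be excluded from the statement.

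## 1 Introduction

Consider a probability density $\pi$ on $\mathcal X\subseteq\mathbb R^d$ that can be evaluated only up to its normalizing constant $Z$. SMC samplers (Del Moral et al., 2006) estimate $Z$ and integrals under $\pi$ by carrying $N$ weighted particles along densities $\pi_0,\dots,\pi_K=\pi$. The AFT algorithm of Arbel, Matthews and Doucet (2021), henceforth AMD, inserts a learned flow between consecutive densities. The main result on its estimators is a CLT (AMD, Theorem 2): their fluctuations are those of a sampler that knows the limiting flows in advance.

The difficulty is that the flows depend on the particles and converge at no specified rate. AMD therefore prove that the particle fluctuation process is asymptotically equicontinuous. They introduce a locally uniform entropy for classes of unbounded functions and propagate it, together with bracketing numbers, through the transition operators. They then apply a chaining bound at a random radius, inside an induction over time and over function classes (AMD, Appendix D).

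This paper makes three contributions.

- We remove that theory from the proof. Telescoping the error through the *learned* kernels leaves only sums of conditionally independent variables, indexed by a finite-dimensional parameter. A Gaussian comparison, proved here in a few lines, controls these sums.
- We obtain the limiting resampling times and both forms of the incremental variance from one law of large numbers for the squared weights. AMD instead refer the resampling times to results for samplers with fixed kernels.
- We identify two non-degeneracy conditions on which AMD's proof relies, and give a counterexample to the statement without each of them.

AMD's continuous-time scaling limit is a separate result and is not considered here.

**Related Work.** CLTs for SMC with fixed kernels are given by Del Moral (2004) and Chopin (2004). The expansion in local sampling errors and the use of conditional characteristic functions are standard in that setting. Tracking the squared weights is an idea of Douc and Moulines (2008). Del Moral et al. (2012) couple adaptive resampling to a deterministic schedule, and avoid ties by randomizing the thresholds.

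Apart from AMD, the closest results are those of Beskos et al. (2016) and Du and Guyader (2021). They assume bounded test functions, resampling at every step, and parameters that are empirical averages of bounded statistics. Such parameters converge at rate $N^{-1/2}$, so a first-order expansion suffices. None of these assumptions is available here, and we know of no proof of the AFT theorem other than AMD's.

Our Lemma 3 is a known type of bound, usually derived by chaining (van der Vaart, 1998, Chapter 19; van de Geer, 2013). Its proof is symmetrization followed by the vector-contraction argument of Maurer (2016), which extends one of Meir and Zhang (2003). The identity (2), its use over a single time step, and the substance of Proposition 2 come from AMD. What we add is the reduction of the whole theorem to Lemma 3 through the exact expansion (5).

## 2 Annealed Flow Transport Monte Carlo

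### 2.1 Targets and flows

We write $\nu[f]=\int f\,\mathrm d\nu$ and identify densities with measures. For $0\le k\le K$, let $\gamma_k=e^{-V_k}$, $Z_k=\gamma_k[1]$ and $\pi_k=\gamma_k/Z_k$, with $Z_0=1$. Let $K_k$ be a $\pi_k$-invariant Markov kernel. The flows are diffeomorphisms $\tau_\theta$ of $\mathcal X$, indexed by $\theta\in\Theta\subset\mathbb R^m$. Set

$$
h_{k,\theta}=V_k\circ\tau_\theta-V_{k-1}-\log|\det\nabla_x\tau_\theta|,\qquad
G_{k,\theta}=e^{-h_{k,\theta}},\qquad
Q_{k,\theta}f=G_{k,\theta}\cdot(K_kf)\circ\tau_\theta. \tag{1}
$$

The population loss is $\mathcal L_k(\theta)=\pi_{k-1}[h_{k,\theta}]$. A change of variables gives $\gamma_{k-1}[Q_{k,\theta}f]=\gamma_k[K_kf]=\gamma_k[f]$, that is,

$$
\gamma_{k-1}Q_{k,\theta}=\gamma_k\qquad\text{for every }\theta\in\Theta. \tag{2}
$$

### 2.2 The algorithm

We use unnormalized weights $u_k^i$, equal to $NZ_k^NW_k^i$ in AMD's notation. The estimators are

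$$
\gamma_k^N=\frac1N\sum_{i=1}^Nu_k^i\,\delta_{X_k^i},\qquad Z_k^N=\gamma_k^N[1],\qquad \pi_k^N=\gamma_k^N/Z_k^N.
$$

Initially the $X_0^i$ are i.i.d. from $\pi_0$ and $u_0^i=1$. Given a threshold $A\in(0,1)$, step $k\ge1$ has four parts.

1. **Transport.** Choose $\theta_k^N$ by approximately minimizing $\mathcal L_k^N(\theta)=\pi_{k-1}^N[h_{k,\theta}]$, and put $\widetilde X_k^i=\tau_{\theta_k^N}(X_{k-1}^i)$. We abbreviate $G_k^N=G_{k,\theta_k^N}$ and $Q_k^N=Q_{k,\theta_k^N}$.
2. **Weighting.** Put $u_k^i=u_{k-1}^iG_k^N(X_{k-1}^i)$, and compute the effective sample size $\mathrm{ESS}_k^N=(\sum_iu_k^i)^2/\sum_i(u_k^i)^2$.
3. **Resampling.** If $\mathrm{ESS}_k^N\le AN$, replace the $\widetilde X_k^i$ by $N$ independent draws among them, with probabilities proportional to the weights, and replace every weight by the average weight $Z_k^N$.
4. **Mutation.** Draw $X_k^i\sim K_k(\widetilde X_k^i,\cdot)$ independently.

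### 2.3 An exact expansion of the error

The local sampling errors are the random signed measures

$$
D_0^N=\sqrt N(\gamma_0^N-\gamma_0),\qquad D_k^N=\sqrt N(\gamma_k^N-\gamma_{k-1}^NQ_k^N). \tag{3}
$$

Since (2) holds for every $\theta$, it holds at the random point $\theta_k^N$. Hence

$$
\gamma_k^N-\gamma_k=N^{-1/2}D_k^N+(\gamma_{k-1}^N-\gamma_{k-1})Q_k^N. \tag{4}
$$

Fix $k$ and $f$. For $s\in\Theta^k$, let $f_{l,s}=Q_{l+1,s_{l+1}}\cdots Q_{k,s_k}f$, with $f_{k,s}=f$. Iterating (4) gives

$$
\sqrt N\big(\gamma_k^N[f]-\gamma_k[f]\big)=\sum_{l=0}^kD_l^N[f_{l,\theta^N}],\qquad \theta^N=(\theta_1^N,\dots,\theta_k^N). \tag{5}
$$

There is no remainder. The $l$-th term depends on what happens after time $l$ only through the vector $\theta^N$.

## 3 Asymptotic analysis

Let $\rho(x)=1+|x|$. The class $\mathcal C_p$ consists of the continuous $f$ with $|f|\le C\rho^p$ for some $C$. The class $\mathcal{LC}_p$ consists of the $f\in\mathcal C_p$ that also satisfy

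$$
|f(x)-f(y)|\le C\big(\rho(x)+\rho(y)\big)^{p+1}|x-y|.
$$

These are AMD's classes. Their Assumptions (A)–(I) are recalled in Appendix A.1.

### 3.1 Weak law of large numbers

Consistency (AMD, Theorem 1) holds however the flows are chosen. We need it for the CLT and reprove it in Appendix A.3.

**Theorem 1 (weak law of large numbers).** *Assume (A)–(D) and that $G_{k,\theta}(x)$ is jointly continuous, as it is under (F) and (G). For $f\in\mathcal C_4$ and $0\le k\le K$, we have $\gamma_k^N[f]\xrightarrow{P}\gamma_k[f]$. In particular, $Z_k^N\xrightarrow{P}Z_k$ and $\pi_k^N[f]\xrightarrow{P}\pi_k[f]$.*

### 3.2 Central limit theorem

Assumptions (H) and (I) concern the optimizer. Their only role is to provide deterministic points $\theta_k^\star$ such that

$$
\theta_k^N\xrightarrow{P}\theta_k^\star,\qquad 1\le k\le K. \tag{6}
$$

Write $G_k=G_{k,\theta_k^\star}$ and $Q_k=Q_{k,\theta_k^\star}$. We define the set $\mathcal K$ of limiting resampling times and measures $\mu_k$ recursively. We put $0\in\mathcal K$. For $k\ge1$, we put $k\in\mathcal K$ exactly when

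$$
\mathrm{nESS}_k:=Z_k^2/\mu_{k-1}[G_k^2]\le A.
$$

The measures $\mu_k$ and the incremental variances are

$$
\begin{aligned}
k\in\mathcal K:&\quad \mu_k=Z_k\gamma_k, & \mathbb V_k^{\rm inc}[f]&=Z_k^2\operatorname{Var}_{\pi_k}[f],\\
k\notin\mathcal K:&\quad \mu_k[f]=\mu_{k-1}[G_k\,Q_kf], & \mathbb V_k^{\rm inc}[f]&=\mu_{k-1}\big[G_k\,Q_k(f^2)-(Q_kf)^2\big].
\end{aligned} \tag{7}
$$

These agree with AMD's quantities. Indeed, let $r$ be the last element of $\mathcal K$ before $k$. Run the chain $X_r\sim\pi_r$, $X_j\sim K_j(\tau_{\theta_j^\star}(X_{j-1}),\cdot)$, and let $w=\prod_{j=r+1}^kG_j(X_{j-1})$. By (2) and (7),

$$
\mathbb E[w]=Z_k/Z_r,\qquad \mu_{k-1}[G_k^2\varphi]=Z_r^2\,\mathbb E[w^2\varphi(X_{k-1})].
$$

Taking $\varphi=1$ gives their formula $\mathrm{nESS}_k=\mathbb E[w]^2/\mathbb E[w^2]$. Taking $\varphi=\big(K_k(f^2)-(K_kf)^2\big)\circ\tau_{\theta_k^\star}$ gives their formula for $\mathbb V_k^{\rm inc}$ when $k\notin\mathcal K$.

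**Theorem 2 (central limit theorem).** *Assume (A)–(I), and that $\mathrm{nESS}_k\ne A$ for $1\le k\le K$. For $f\in\mathcal{LC}_2$ and $0\le k\le K$,*

$$
\sqrt N\big(\pi_k^N[f]-\pi_k[f]\big)\xrightarrow{\mathcal D}\mathcal N(0,\mathbb V_k^\pi[f]),\qquad
\sqrt N\big(Z_k^N-Z_k\big)\xrightarrow{\mathcal D}\mathcal N(0,\mathbb V_k^\gamma[1]),
$$

*where $\mathbb V_0^\gamma[f]=\operatorname{Var}_{\pi_0}[f]$ and*

$$
\mathbb V_k^\gamma[f]=\mathbb V_k^{\rm inc}[f]+\mathbb V_{k-1}^\gamma[Q_kf],\qquad
\mathbb V_k^\pi[f]=Z_k^{-2}\,\mathbb V_k^\gamma\big[f-\pi_k[f]\big].
$$

*Assumptions (H) and (I) may be replaced by (6), for arbitrary points $\theta_k^\star\in\Theta$. If resampling is instead performed at a prescribed set $\mathcal K$ of times, the result holds with no condition on $\mathrm{nESS}_k$.*

The proof is in Appendix A.4. As $s$ ranges over a ball of radius $\delta$, the expected oscillation of $D_l^N[f_{l,s}]$ is $O(\delta)$, uniformly in $N$. We may therefore replace $\theta^N$ by its limit in (5), whatever the rate in (6). What remains is a sum of $k+1$ martingale differences, each asymptotically Gaussian given the past.

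The statement makes explicit two conditions that are absent from AMD's printed theorem but used in its proof.

- Their Appendix C.4 begins by replacing the random resampling times with $\mathcal K$. The condition $\mathrm{nESS}_k\ne A$ justifies this step. For given limiting flows, it excludes only finitely many thresholds.
- Their Appendix C.5 counts every point with zero gradient and positive semidefinite Hessian as a local minimizer. We adopt this meaning in (I).

The next section shows that neither condition can be dropped.

## 4 Two degenerate examples

Take $d=K=1$, $\gamma_0=\gamma_1=\mathcal N(0,1)$, $K_1(x,\cdot)=\delta_x$ and $\Theta=[-1,1]$. Let $\tau_\theta(x)=a(\theta)x$, where $a$ is a polynomial mapping $\Theta$ into $[1,3]$. Then (A)–(G) hold, and

$$
G_{1,\theta}(x)=a\,e^{-(a^2-1)x^2/2},\qquad \mathcal L_1=\tfrac12(a^2-1)-\log a.
$$

The loss is strictly increasing in $a\in[1,3]$. In both examples $\theta_1^N=0$ and $a(0)=2$. The weight function is thus $G(x)=2e^{-3x^2/2}$, with $\pi_0[G]=1$ and $\pi_0[G^2]=4/\sqrt7$.

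### 4.1 A tie at the threshold

Let $a(\theta)=2+\theta^2$. Then (H) and (I) hold, and $\theta_1^\star=0$ is a strict global minimizer. Take $A=\mathrm{nESS}_1=\sqrt7/4$ and $f(x)=x$. By (5),

$$
\sqrt N\,\pi_1^N[f]=\big(D_0^N[Q_1f]+D_1^N[f]\big)/Z_1^N.
$$

Resampling occurs when $\pi_0^N[G]^2\le A\,\pi_0^N[G^2]$, that is, when $D_0^N[2G-AG^2]+o_P(1)\le0$. The function $2G-AG^2$ is even and non-constant, whereas $Q_1f(x)=2xG(x)$ is odd. By the bivariate CLT, the resampling event has limiting probability $1/2$ and is asymptotically independent of $D_0^N[Q_1f]$.

Without resampling, $D_1^N[f]=0$. With resampling, its conditional law tends to $\mathcal N(0,1)$, by Steps 2 and 3 in the proof of Proposition 1 below. With $\sigma^2=\pi_0[(Q_1f)^2]$, the limit law of $\sqrt N\,\pi_1^N[f]$ is therefore

$$
\tfrac12\mathcal N(0,\sigma^2)+\tfrac12\mathcal N(0,\sigma^2+1),
$$

which is not Gaussian.

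### 4.2 An inflection point of the loss

Let $a(\theta)=2+\theta^3$. The first two derivatives of $\mathcal L_1^N$ vanish at $0$, so (H) holds. The only local minimizer of $\mathcal L_1$ in the usual sense is $-1$. If (I) were read in that sense, it would hold with $\theta_1^\star=-1$. This would give $G_1\equiv1$ and $\mathbb V_1^\gamma[1]=0$. But $Z_1^N=\pi_0^N[G]$ has asymptotic variance $4/\sqrt7-1>0$.

## 5 Conclusion

Every flow, once reweighted, carries $\gamma_{k-1}$ to $\gamma_k$. The error of AFT therefore telescopes exactly, and its CLT reduces to a bound for independent sums that are Lipschitz in a parameter. The optimizer enters only through (6) and may use auxiliary randomness. The proof thus also covers AMD's variant with separate training and test particles, whenever the learned parameters converge to deterministic limits.

## A Proof of the asymptotic results

Constants $C$ may change from line to line. They never depend on $N$, on $\delta$, or on points of $\mathcal X$ and $\Theta$.

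### A.1 Assumptions

The lettering is that of AMD, Appendix C.1.

- **(A)** $K_k$ maps $\mathcal C_p$ into itself for every $p$.
- **(B)** $\pi_k[\rho^8]<\infty$.
- **(C)** $\Theta$ is compact and convex. The map $\tau_\theta(x)$ is jointly continuous, and Lipschitz in $x$ uniformly in $\theta$.
- **(D)** $G_{k,\theta}(x)\le M$ for a constant $M$.
- **(E)** $K_k$ maps $\mathcal{LC}_p$ into itself for every $p$.
- **(F)** The derivatives $\nabla_\theta\tau$, $\nabla_\theta\nabla_x\tau$, $\nabla_\theta^2\nabla_x\tau$ and $\nabla_x^2\tau$ are bounded by $C\rho$. The singular values of $\nabla_x\tau$ are bounded away from zero.
- **(G)** $V_k$ is twice continuously differentiable and has a Lipschitz gradient.
- **(H)** $\nabla\mathcal L_k^N(\theta_k^N)=o_P(1)$ and $\lambda_{\min}\big(\nabla^2\mathcal L_k^N(\theta_k^N)\big)\ge o_P(1)$.
- **(I)** There is a deterministic $\theta_k^\star$ which, with probability tending to one, is a nearest point to $\theta_k^N$ in the set $\Theta_k^\star$ of local minimizers of $\mathcal L_k$. This set is understood to contain every $\theta$ with $\nabla\mathcal L_k(\theta)=0$ and $\nabla^2\mathcal L_k(\theta)\succeq0$.

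We read the smoothness assumptions as AMD's proofs use them. The derivatives of $\tau$ are jointly continuous, including the derivative $\nabla_\theta^2\tau$ that enters the Hessian in (H). The bounds in (C), (F) and (G) hold on a convex set containing $\mathcal X$, so that the mean value theorem applies. The latter is automatic when $\mathcal X=\mathbb R^d$.

### A.2 Conditional independence and moments

Let $\mathbb E_{k-1}$ denote expectation given the whole run up to and including the choice of $\theta_k^N$, with $\mathbb E_{-1}=\mathbb E$. Under this conditioning, the resampling decision at step $k$ and the weights $u_k^i$ are fixed, and the $X_k^i$ are independent. For $k\ge1$, the variables $Y_i=u_k^if(X_k^i)$ satisfy

$$
\mathbb E_{k-1}Y_i=
\begin{cases}
\gamma_{k-1}^N[Q_k^Nf]&\text{if step $k$ resamples},\\
u_{k-1}^i\,Q_k^Nf(X_{k-1}^i)&\text{otherwise}.
\end{cases} \tag{8}
$$

In both cases $\mathbb E_{k-1}\gamma_k^N[f]=\gamma_{k-1}^N[Q_k^Nf]$. So for all $k\ge0$ and deterministic $f$,

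$$
D_k^N[f]=N^{-1/2}\sum_{i=1}^N\big(Y_i-\mathbb E_{k-1}Y_i\big). \tag{9}
$$

We will use three bounds:

$$
0<u_k^i\le M^k,\qquad Q_{k,\theta}(\rho^p)\le C\rho^p\quad(p\le8),\qquad \mathbb E\,\gamma_k^N[\rho^8]\le C. \tag{10}
$$

The first follows from (D). The second follows from (A), (D) and the bound $\rho\circ\tau_\theta\le C\rho$, which is a consequence of (C). The third follows by induction from (B), because

$$
\mathbb E\,\gamma_k^N[\rho^8]=\mathbb E\,\gamma_{k-1}^N[Q_k^N(\rho^8)]\le C\,\mathbb E\,\gamma_{k-1}^N[\rho^8].
$$

### A.3 Weak law of large numbers

Let $\nu^N$ be random positive measures, and let $\nu$ be a deterministic one with $\nu[\rho^4]<\infty$. We write $\nu^N\to\nu$ if $\nu^N[f]\xrightarrow{P}\nu[f]$ for every $f\in\mathcal C_4$.

*Proof of Theorem 1.* For $f\in\mathcal C_4$, (9) and (10) give $\mathbb E\big[D_k^N[f]^2\big]\le M^k\,\mathbb E\,\gamma_k^N[f^2]\le C$. In particular $\gamma_0^N\to\gamma_0$. Suppose that $\gamma_{k-1}^N\to\gamma_{k-1}$, and apply (4) to $f$. The first term is $O_P(N^{-1/2})$. The second is $o_P(1)$ by Lemma 1 below, with $f_\theta=Q_{k,\theta}f$. ∎

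The lemma is the usual compactness argument (compare van der Vaart, 1998, Example 19.8).

**Lemma 1.** *Let $\nu^N\to\nu$, and let $f_\theta(x)$ be jointly continuous with $|f_\theta|\le C\rho^4$. Then $\sup_{\theta\in\Theta}|\nu^N[f_\theta]-\nu[f_\theta]|\xrightarrow{P}0$. Under (6), it follows that $\nu^N[f_{\theta_k^N}]\xrightarrow{P}\nu[f_{\theta_k^\star}]$.*

*Proof.* Since $\Theta$ is compact, $\omega_\delta=\max_{|\theta-\theta'|\le\delta}|f_\theta-f_{\theta'}|$ belongs to $\mathcal C_4$. By dominated convergence, $\nu[\omega_\delta]\to0$ as $\delta\to0$. The supremum in the statement is at most the maximum over a finite $\delta$-net, plus $\nu^N[\omega_\delta]+\nu[\omega_\delta]$. This bound tends to $2\nu[\omega_\delta]$ in probability, which proves the first claim. The second follows because $\theta\mapsto\nu[f_\theta]$ is continuous. ∎

### A.4 Proof of the central limit theorem

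*Proof of Theorem 2.* By Proposition 2, we may assume (6). Fix $f\in\mathcal{LC}_2$ and $l\le k$. Let $\theta^\star=(\theta_1^\star,\dots,\theta_k^\star)$ and $S_\delta=\{s\in\Theta^k:|s-\theta^\star|\le\delta\}$. Under $\mathbb E_{l-1}$, the random functions

$$
\phi_i(s)=N^{-1/2}u_l^i\,(f_{l,s}-f_{l,\theta^\star})(X_l^i),\qquad s\in S_\delta,
$$

are independent and vanish at $\theta^\star$. By Lemma 2, they are Lipschitz with constants $L_i=CN^{-1/2}u_l^i\rho(X_l^i)^4$. By (10), $\sum_iL_i^2\le C\gamma_l^N[\rho^8]$. We apply Lemma 3 conditionally and take expectations, using (9) and Jensen's inequality:

$$
\mathbb E\sup_{s\in S_\delta}\big|D_l^N[f_{l,s}-f_{l,\theta^\star}]\big|\le C\delta\,\big(\mathbb E\,\gamma_l^N[\rho^8]\big)^{1/2}\le C\delta.
$$

Hence, for every $\eta>0$,

$$
\mathbb P\Big(\big|D_l^N[f_{l,\theta^N}-f_{l,\theta^\star}]\big|>\eta\Big)\le\mathbb P(\theta^N\notin S_\delta)+C\delta/\eta.
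$$

Let $N\to\infty$ and then $\delta\to0$. The expansion (5) becomes

$$
\sqrt N\big(\gamma_k^N[f]-\gamma_k[f]\big)=\sum_{l=0}^k\xi_l+o_P(1),\qquad \xi_l=D_l^N[f_{l,\theta^\star}].
$$

Put $v_l=\mathbb V_l^{\rm inc}[f_{l,\theta^\star}]$, so that $\sum_{l=0}^kv_l=\mathbb V_k^\gamma[f]$. The variables $\xi_0,\dots,\xi_{l-1}$ are fixed under $\mathbb E_{l-1}$. By Proposition 1 and bounded convergence,

$$
\Big|\mathbb E\,e^{\mathrm it\sum_{j\le l}\xi_j}-e^{-t^2v_l/2}\,\mathbb E\,e^{\mathrm it\sum_{j<l}\xi_j}\Big|
\le\mathbb E\Big|\mathbb E_{l-1}e^{\mathrm it\xi_l}-e^{-t^2v_l/2}\Big|\longrightarrow0.
$$

Induction on $l$ and Lévy's continuity theorem give $\sqrt N(\gamma_k^N[f]-\gamma_k[f])\xrightarrow{\mathcal D}\mathcal N(0,\mathbb V_k^\gamma[f])$. The case $f=1$ is the claim for $Z_k^N$. The claim for $\pi_k^N$ follows from Slutsky's lemma and the identity

$$
\pi_k^N[f]-\pi_k[f]=(\gamma_k^N-\gamma_k)\big[f-\pi_k[f]\big]/Z_k^N.\qquad∎
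$$

It remains to prove Lemmas 2 and 3 and Propositions 1 and 2.

**Lemma 2.** *Assume (A)–(G) and let $f\in\mathcal{LC}_2$. For $s,s'\in\Theta^k$, we have $f_{l,s}\in\mathcal{LC}_2$ and $|f_{l,s}-f_{l,s'}|\le C|s-s'|\rho^4$.*

*Proof.* Let $\|\varphi\|$ be the least constant for which both inequalities defining $\varphi\in\mathcal{LC}_2$ hold. This norm makes $\mathcal{LC}_2$ a Banach space, which $K_l$ maps into itself by (E). For each $x$, the map $\varphi\mapsto K_l\varphi(x)$ is continuous, since $|K_l\varphi|\le\|\varphi\|K_l(\rho^2)$. So $K_l$ has a closed graph, and $\|K_l\varphi\|\le C\|\varphi\|$.

The matrix $J=\nabla_x\tau_\theta$ and its inverse are bounded, and $\partial\log|\det J|=\operatorname{tr}(J^{-1}\partial J)$. The potentials have gradients bounded by $C\rho$. Differentiating (1) and using (F) therefore gives

$$
|\nabla_xh_{l,\theta}|\le C\rho,\qquad|\nabla_\theta h_{l,\theta}|\le C\rho^2.
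$$

Put $R=\rho(x)+\rho(y)$ and $\Delta=|x-y|+R|\theta-\theta'|$. By the mean value theorem and (D),

$$
|\tau_\theta(x)-\tau_{\theta'}(y)|\le C\Delta,\qquad
|G_{l,\theta}(x)-G_{l,\theta'}(y)|\le M|h_{l,\theta}(x)-h_{l,\theta'}(y)|\le CR\Delta.
$$

Varying the two factors of $Q_{l,\theta}\varphi=G_{l,\theta}\cdot(K_l\varphi)\circ\tau_\theta$ in turn, we obtain

$$
|Q_{l,\theta}\varphi(x)-Q_{l,\theta'}\varphi(y)|\le CR\Delta\cdot\|\varphi\|R^2+C\|\varphi\|R^3\Delta\le C\|\varphi\|R^3\Delta.
$$

Taking $\theta=\theta'$ and using (10) gives $\|Q_{l,\theta}\varphi\|\le C\|\varphi\|$, and hence $\|f_{l,s}\|\le C$. Taking $x=y$ gives $|(Q_{l,\theta}-Q_{l,\theta'})\varphi|\le C\|\varphi\|\,|\theta-\theta'|\rho^4$. The claim now follows by backward induction on $l$, using $Q_{l,\theta}(\rho^4)\le C\rho^4$ and

$$
f_{l-1,s}-f_{l-1,s'}=Q_{l,s_l}(f_{l,s}-f_{l,s'})+(Q_{l,s_l}-Q_{l,s_l'})f_{l,s'}.\qquad∎
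$$

**Lemma 3.** *Let $S\subset\mathbb R^n$ lie within distance $\delta$ of a point $s_0\in S$. Let $(\phi_i,L_i)$, $1\le i\le N$, be independent pairs, where $\phi_i:S\to\mathbb R$ is $L_i$-Lipschitz, $\phi_i(s_0)=0$ and $\mathbb EL_i^2<\infty$. Then*

$$
\mathbb E\sup_{s\in S}\Big|\sum_i\big(\phi_i(s)-\mathbb E\phi_i(s)\big)\Big|\le6\delta\Big(n\sum_i\mathbb EL_i^2\Big)^{1/2}.
$$

*Proof (after Maurer, 2016).* Let $\varepsilon$ be a uniform random sign and let $g\sim\mathcal N(0,2I_n)$, so that $|v|\le\mathbb E|\langle g,v\rangle|$ for all $v\in\mathbb R^n$. For any bounded function $b$ and any $\ell$-Lipschitz function $\psi$ on $S$,

$$
\begin{aligned}
2\,\mathbb E\sup_s\{b(s)+\varepsilon\psi(s)\}
&=\sup_{s,t}\{b(s)+b(t)+\psi(s)-\psi(t)\}\\
&\le\mathbb E\sup_{s,t}\{b(s)+b(t)+\ell\,|\langle g,s-t\rangle|\}\\
&=2\,\mathbb E\sup_s\{b(s)+\ell\,\langle g,s-s_0\rangle\}.
\end{aligned} \tag{11}
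$$

For the last line, symmetry in $(s,t)$ lets us drop the absolute value. The supremum then splits into two, which have the same mean because $g$ and $-g$ have the same law.

Take independent copies $(\phi_i',L_i')$. The functions $\psi_i=\phi_i-\phi_i'$ are independent and symmetric in law, with Lipschitz constants at most $\ell_i=L_i+L_i'$. With independent copies $\varepsilon_i,g_i$ of $\varepsilon,g$,

$$
\mathbb E\sup_s\sum_i(\phi_i-\mathbb E\phi_i)(s)
\le\mathbb E\sup_s\sum_i\varepsilon_i\psi_i(s)
\le\mathbb E\sup_s\Big\langle\sum_i\ell_ig_i,\,s-s_0\Big\rangle
\le\delta\Big(2n\sum_i\mathbb E\ell_i^2\Big)^{1/2}.
$$

The first inequality is Jensen's, combined with the symmetry of the $\psi_i$. The second applies (11) to one summand at a time, conditionally on everything except $\varepsilon_i$ and $g_i$. The third is Cauchy–Schwarz.

Since $\mathbb E\ell_i^2\le4\,\mathbb EL_i^2$, the right side is at most $3\delta(n\sum_i\mathbb EL_i^2)^{1/2}$. The same bound holds for the functions $-\phi_i$. Both one-sided suprema are non-negative, as $s=s_0$ shows, so their sum bounds the supremum of the absolute value. ∎

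**Proposition 1.** *Assume (A)–(G) and (6). Assume also that $\mathrm{nESS}_j\ne A$ for all $j$, or that the resampling times are prescribed. For $f\in\mathcal C_2$ and $t\in\mathbb R$,*

$$
\mathbb E_{k-1}e^{\mathrm itD_k^N[f]}\xrightarrow{P}e^{-t^2\mathbb V_k^{\rm inc}[f]/2}.
$$

*Proof.* **Step 1: resampling times.** Let $\mu_k^N=N^{-1}\sum_i(u_k^i)^2\delta_{X_k^i}$. By (7), $\mu_k\le M^k\gamma_k$, so $\mu_k[\rho^4]<\infty$. We prove by induction that $\mu_k^N\to\mu_k$ and that, with probability tending to one, step $k\ge1$ resamples exactly when $k\in\mathcal K$.

The case $k=0$ holds because $\mu_0^N=\gamma_0^N$. If $\mu_{k-1}^N\to\mu_{k-1}$, then Theorem 1 and Lemma 1 give

$$
\mathrm{ESS}_k^N/N=(Z_k^N)^2/\mu_{k-1}^N[(G_k^N)^2]\xrightarrow{P}\mathrm{nESS}_k.
$$

Since $\mathrm{nESS}_k\ne A$, this proves the claim about resampling. For prescribed times that claim is trivial.

If $k\in\mathcal K$, then with probability tending to one $\mu_k^N=Z_k^N\gamma_k^N$, and Theorem 1 gives $\mu_k^N\to\mu_k$. If $k\notin\mathcal K$, let $\varphi\in\mathcal C_4$. With probability tending to one,

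$$
\mathbb E_{k-1}\mu_k^N[\varphi]=\mu_{k-1}^N[G_k^N\,Q_k^N\varphi],
$$

and the right side tends to $\mu_k[\varphi]$ by Lemma 1. By conditional independence and (10), the difference $\mu_k^N[\varphi]-\mathbb E_{k-1}\mu_k^N[\varphi]$ has second moment at most $N^{-1}M^{3k}\,\mathbb E\,\gamma_k^N[\varphi^2]\le C/N$. This completes the induction.

**Step 2: variance.** Let $v^N=\mathbb E_{k-1}\big[D_k^N[f]^2\big]$. For $k=0$ it equals $\operatorname{Var}_{\pi_0}[f]$. For $k\ge1$, (8) and (9) give

$$
v^N=
\begin{cases}
Z_k^N\,\gamma_{k-1}^N[Q_k^N(f^2)]-\gamma_{k-1}^N[Q_k^Nf]^2&\text{if step $k$ resamples},\\
\mu_{k-1}^N\big[G_k^N\,Q_k^N(f^2)-(Q_k^Nf)^2\big]&\text{otherwise}.
\end{cases}
$$

The integrands are jointly continuous in $(\theta,x)$ and bounded by $C\rho^4$. Step 1, Theorem 1, Lemma 1 and (2) therefore give $v^N\xrightarrow{P}\mathbb V_k^{\rm inc}[f]$.

**Step 3: characteristic function.** By Taylor's formula, a centered variable $\zeta$ satisfies $|\mathbb Ee^{\mathrm it\zeta}-e^{-t^2\mathbb E\zeta^2/2}|\le|t|^3\mathbb E|\zeta|^3$. We apply this conditionally to each summand of (9), and use $|\prod a_i-\prod b_i|\le\sum|a_i-b_i|$ for numbers in the unit disc. By (10),

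$$
\mathbb E\Big|\mathbb E_{k-1}e^{\mathrm itD_k^N[f]}-e^{-t^2v^N/2}\Big|
\le\frac{8|t|^3}{N^{3/2}}\sum_i\mathbb E|Y_i|^3
\le\frac{C|t|^3}{\sqrt N}\,\mathbb E\,\gamma_k^N[\rho^6]\longrightarrow0.
$$

Together with Step 2, this proves the proposition. ∎

### A.5 Convergence of the flows

**Proposition 2.** *Assumptions (A)–(I) imply (6).*

*Proof.* Integrating $\nabla_\theta^2\nabla_x\tau$ along a segment from a fixed point gives $|\nabla_\theta^2\tau|\le C\rho^2$. By the chain rule, $\nabla_\theta h_{k,\theta}$ and $\nabla_\theta^2h_{k,\theta}$ are jointly continuous and bounded by $C\rho^3$. So $\mathcal L_k$ may be differentiated twice under the integral. By Theorem 1 and Lemma 1, the gradient and Hessian of $\mathcal L_k^N$ converge in probability to those of $\mathcal L_k$, uniformly on $\Theta$.

Hence (H) gives $\Phi(\theta_k^N)\xrightarrow{P}0$, where

$$
\Phi=|\nabla\mathcal L_k|+\max\{0,-\lambda_{\min}(\nabla^2\mathcal L_k)\}.
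$$

For $\eta>0$, the continuous function $\Phi$ has no zero on the compact set $\{\theta\in\Theta:\operatorname{dist}(\theta,\Theta_k^\star)\ge\eta\}$, so it is bounded away from zero there. It follows that $\operatorname{dist}(\theta_k^N,\Theta_k^\star)\xrightarrow{P}0$. By (I), this distance equals $|\theta_k^N-\theta_k^\star|$ with probability tending to one. ∎
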